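# Stability Limits for Smooth Stationary Planners Without State Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planners such as GRASP avoid differentiating a world model with respect to its state input. No loss can be both exact and insensitive to that derivative, but this leaves open what non-gradient update rules can achieve. We study smooth, stationary rules with arbitrary finite memory whose resting state at a feasible plan does not depend on the state Jacobian. Our world models are linear and time-varying, with one unknown $d\times d$ Jacobian whose graph is uniformly random. A rule that evaluates the unknown step once per iteration converges locally and linearly to feasible plans with probability at most $\exp(-\Omega(\sqrt d/\log^4 d))$. For even $d$, probability $\exp(-O(\sqrt d))$ is attainable. Among such rules that succeed with positive probability, we determine the optimal expected number of unstable modes exactly; it grows like $\sqrt{\pi d/8}$. Two evaluations per iteration can bring the success probability arbitrarily close to one, but $p$ evaluations cannot handle all well-conditioned Jacobians when $p(p+1)<d$.

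## 1 Introduction

A differentiable world model offers a planner two derivatives, one in the action and one in the state. Psenka et al. (2026) report that an optimizer can exploit the second in visual models. Their planner, GRASP, optimizes virtual states together with actions and stops gradients at the state input. For linear dynamics this iteration converges linearly (their Theorem 6), but its limit is the greedy rollout. The full algorithm therefore backpropagates through a rollout at regular intervals. In their ablation, removing this synchronization lowers the success rate from 59.0% to 1.6%.

Could a better update rule make synchronization unnecessary? Their impossibility result (Theorem 1, formalized as Theorem 5) does not settle this. It concerns losses that are exact for every model, and GRASP itself does not descend a loss. One could add momentum, Lagrange multipliers, fixed feedback matrices or a learned recurrent optimizer, and ask for success only on typical models.

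In this work, we measure how far such changes can go. We consider smooth, stationary rules with any finite memory and a model-independent resting state. We test them on a linear family with one unknown $d\times d$ state Jacobian, drawn from the real spherical ensemble.

With one evaluation of the unknown step per iteration, as in GRASP, the optimal success probability is $\exp(-d^{1/2+o(1)})$. The upper bound holds for all $d$ and the matching lower bound for even $d$. The best earlier upper bound that we know is $1/2$, which follows from Morari (1985). The cause is instability: any such rule that works on a set of models of positive measure has, on average, at least about $\sqrt{\pi d/8}$ expanding modes at the feasible plan.

A second evaluation removes this average-case obstruction. A worst-case obstruction persists up to about $\sqrt d$ evaluations, and an orthogonal Jacobian witnesses it.

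Our main technical result is geometric. Each planner traces a path of subspaces, and we show that a random subspace is very likely to meet any given path with orthogonal endpoints.

## 2 Problem formulation

**World models.** Fix a horizon $T\ge2$ and an action dimension $d_a$, and let $d=d_a(T-1)\ge 2$. States are pairs $s=(x,u)\in\mathbb R^d\times\mathbb R^{d_a}$, with $s_0=0$ and

$$
F_t(s,a)=(x+B_ta,\ u)\quad (t<T-1),\qquad F_{T-1}(s,a)=(Ax,\ u+a).
$$

Here $B_t$ writes its argument into the $t$-th block of coordinates. Only $A\in\mathbb R^{d\times d}$ is unknown. All these models share their action Jacobians and agree along the zero trajectory.

Write $\mathbf a=(a_0,\dots,a_{T-2})\in\mathbb R^d$. A plan reaches the goal $(g,0)$ exactly when $a_{T-1}=0$ and $A\mathbf a=g$. With state gradients this is easy. For invertible $A$, the lifted loss $\sum_t\|F_t(s_t,a_t)-s_{t+1}\|^2$ is a strictly convex quadratic, so gradient descent with a small step converges linearly to the feasible plan.

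Unless stated otherwise, $A$ follows the *real spherical ensemble*: $A=Z_2^{-1}Z_1$, with $Z_1,Z_2$ independent standard Gaussian matrices. Equivalently, the graph $\{(v,Av)\}$ is the kernel of a standard Gaussian $d\times2d$ matrix, and so is a uniformly random subspace.

**Planners.** A *planner with $p$ evaluations* has a memory $z\in\mathbb R^N$, with $N$ arbitrary. One iteration computes

$$
v_j=\mathcal V_j(z,w_1,\dots,w_{j-1},g),\quad w_j=Av_j\quad(j=1,\dots,p),\qquad z^+=\mathcal U(z,w_1,\dots,w_p,g).
$$

Its current plan is $\mathcal P(z,g)$. We make two assumptions.

1. *Smooth and stationary.* The maps $\mathcal V_j,\mathcal U,\mathcal P$ are $C^1$ near the origin and depend on neither $A$ nor the iteration number.
2. *Common resting state.* These maps vanish at the origin. Thus, for $g=0$, the planner rests at the feasible plan with its evaluation points on the feasible trajectory and the same memory for every $A$.

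Action gradients and evaluations of earlier time steps are free, since they can be absorbed into these maps. The parallel phase of GRASP, with constant step sizes and no noise, is a linear planner with $p=1$.

**Success.** Let $J_A$ be the Jacobian of $z\mapsto z^+$ at $z=0$, $g=0$. If its spectral radius is below one, then every small $g$ has a nearby fixed point $z(g)$ that attracts locally at a linear rate. The planner *solves* $A$ if this holds and $A\,\mathcal P(z(g),g)=g$ for all small $g$. It is *nontrivial* if it solves a set of matrices of positive Lebesgue measure.

Throughout, $c,C>0$ and the constants in $O(\cdot)$ are absolute.

## 3 Planners as paths of subspaces

### 3.1 Eliminating the memory

Collect the evaluation points and their values into $d\times p$ matrices $V$ and $W$. For each growth factor $1/\tau$, consider the pairs $(V,W)$ that the linearized planner can sustain. They form a subspace whose dimension does not involve $N$.

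**Lemma 1 (The path of a planner).** *Every nontrivial planner determines a real-analytic path $(\Lambda_\tau)_{\tau\in[0,1]}$ of $dp$-dimensional subspaces of $\mathbb R^{d\times p}\times\mathbb R^{d\times p}$ such that:*

1. *For every $A$ and $\tau>0$, if $\Lambda_\tau$ contains a nonzero pair $(V,AV)$, then $1/\tau$ is an eigenvalue of $J_A$.*
2. *$\Lambda_0=\{(\mathsf DW,W)\}$, where $\mathsf D$ is linear and column $j$ of $\mathsf DW$ depends only on the first $j-1$ columns of $W$.*
3. *$\Lambda_1$ contains a $d$-dimensional subspace on which $W=0$.*

For $p=1$, the path runs from $0\times\mathbb R^d$ to $\mathbb R^d\times0$. Causality fixes the first endpoint and exactness fixes the second. The designer chooses the route between them, and stability requires the route to avoid the graph of $A$.

### 3.2 Every route is likely to be hit

**Theorem 1 (Avoiding a path).** *Let $(\Lambda_\tau)_{\tau\in[0,1]}$ be a continuous path of $d$-dimensional subspaces of $\mathbb R^{2d}$ with $\Lambda_0\perp\Lambda_1$. For a standard Gaussian $d\times2d$ matrix $Z$,*

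$$
\Pr\big[\ker Z\cap\Lambda_\tau=\{0\}\text{ for all }\tau\big]\le C\exp\big(-c\sqrt d/\log^4d\big).
$$

To prove this, we mark about $\sqrt d/\log^4d$ points on the path. Avoidance forces the determinants of $Z$ on the marked subspaces to have equal signs. Neighbouring marked subspaces may be almost parallel, so these signs are not obviously independent.

We reveal the rows of $Z$ gradually and intersect each subspace with their kernel. A certain measure of separation is nearly conserved while the dimension falls, and this drives the subspaces towards orthogonality. The last few rows then produce almost independent signs. All proofs are in Appendix A.

## 4 Results

We address three questions:

1. How often can a planner with one evaluation succeed?
2. How unstable must it be?
3. What do further evaluations buy?

### 4.1 Success probability

**Theorem 2 (One evaluation).** *Let $A$ follow the real spherical ensemble.*

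1. *Every planner with $p=1$ solves $A$ with probability at most $C\exp(-c\sqrt d/\log^4d)$. If it is nontrivial, then outside an event of that probability $J_A$ has a real eigenvalue greater than one.*
2. *As $d\to\infty$ through even values, there are linear planners with $p=1$ that solve $A$ with probability at least $\exp\big(-(\sqrt{\pi/8}\,\zeta(3/2)+o(1))\sqrt d\big)$.*

Tuning does not readily help. By a union bound, a fixed list of these planners that contains a successful one with probability $1/2$ must have length $\exp(\Omega(\sqrt d/\log^4d))$. Additive zero-mean noise cannot stabilize a linear planner either, because the mean follows the noiseless iteration.

### 4.2 Unstable modes

**Theorem 3 (Optimal number of unstable modes).** *Let $A$ follow the real spherical ensemble, and count the eigenvalues of $J_A$ of modulus at least one, with multiplicity. The infimum of the expected count over nontrivial planners with $p=1$ is exactly*

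$$
\nu_d=\frac{\sqrt\pi\,\Gamma\big(\frac{d+1}2\big)}{2\,\Gamma\big(\frac d2\big)}\sim\sqrt{\pi d/8}.
$$

*The lower bound holds even if only real eigenvalues greater than one are counted.*

### 4.3 Additional evaluations

**Theorem 4 (Several evaluations).**

1. *For every $d$ and $\eta>0$, some linear planner with $p=2$ solves a spherical $A$ with probability at least $1-\eta$.*
2. *If $p(p+1)<d$, then for every nontrivial planner with $p$ evaluations there is an orthogonal $A$ such that $J_A$ has a real eigenvalue at least one. In particular, no planner with $p$ evaluations solves every $A$ with singular values in $[1/2,1]$.*

Some restriction on $p$ is needed in part 2. The identity $A^\top r=\sum_{i,j}e_je_i^\top A(r_ie_j)$ implements $\mathbf a^+=\mathbf a-A^\top(A\mathbf a-g)$ with $d^2+1$ evaluations, and that iteration solves the whole class.

## 5 Related work

**Lifted planning.** Rybkin et al. (2021) optimize latent states jointly with actions, and Psenka et al. (2026) stop the state gradient in this formulation. We borrow from the latter the idea of comparing models that agree along a trajectory but have different Jacobians.

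**Integral control.** Lemma 1 combines two classical ideas: the Grassmannian curve of a linear system (Martin and Hermann, 1978) and the internal model principle (Francis and Wonham, 1976). Morari (1985) showed that one controller with integral action cannot tolerate a sign change in the determinant of the plant's steady-state gain. In our terms, this compares the two endpoints of the path and gives the bound $1/2$. Theorem 1 uses the interior of the path.

**Uncoupled dynamics.** Hart and Mas-Colell (2003) derive instability from an informational restriction in games. Toonsi and Shamma (2023) allow auxiliary memory, and Soleymani et al. (2026) give homological obstructions. These results exhibit hard instances, while Theorems 2 and 3 quantify typical ones.

**Transpose-free linear algebra.** Dereziński et al. (2026) show that solving a linear system without the transpose takes $\Omega(d)$ products; see also Halikias et al. (2026). Since $d$ products determine $A$, query bounds cannot exclude eventual convergence. Our bounds allow unlimited iterations and restrict the form of the update. Our constructions are instances of the conformal-map multistep methods of Niethammer and Varga (1983).

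**Real eigenvalues.** For the spherical ensemble, Edelman et al. (1994) computed the expected number of real eigenvalues, Forrester and Mays (2012) its distribution, and Forrester (2025) the asymptotic probability that there are none. These concern one particular geodesic of subspaces. We show that no other route lowers the expected number of crossings, and that none improves the order of the avoidance exponent by more than a polylogarithmic factor.

## 6 Limitations and future work

The two parts of Theorem 2 differ by a factor $\log^4d$ in the exponent. The distribution also matters. The spherical ensemble has heavy-tailed singular values, and we have not treated matrices with independent Gaussian entries. For Haar orthogonal matrices, the construction in Appendix A.3 succeeds with probability approaching $1/2$.

We give no convergence rate for our constructions. The worst-case threshold for $p$ remains between order $\sqrt d$ and order $d^2$.

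Both assumptions on the planner are substantive. They exclude correlating injected noise with residuals, nonsmooth secant updates such as Broyden's, and storing a finite-difference estimate of $A$. Our results do not bound GRASP with synchronization, which uses state gradients.

## 7 Conclusion

The stop-gradient iteration is stable, but its fixed point is greedy. Within the smooth stationary planners studied here, and with one evaluation per iteration, making the fixed point exact destroys stability on all but a stretched-exponentially small fraction of spherical models. Additional memory does not prevent this. A replacement for synchronization must make more evaluations, use prior knowledge of the Jacobian, or leave this class of rules.

## Appendix A: Theory

### A.1 From a planner to a path

*Proof of Lemma 1.* At $g=0$, the linearized planner has the form

$$
V=\mathsf Cz+\mathsf DW,\qquad z^+=\mathsf Mz+\mathsf KW,
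$$

with $\mathsf D$ triangular as in part 2. For each $A$ and $z$, the equation $W=A(\mathsf Cz+\mathsf DW)$ has a unique solution, polynomial in $A$. Substituting it gives $J_Az$. In particular, $J_0=\mathsf M$.

Fix a solved matrix $A_*$ and define

$$
\mathcal T_\tau(z,W)=\big(z-\tau(\mathsf Mz+\mathsf KW),\ W-A_*(\mathsf Cz+\mathsf DW)\big).
$$

A kernel vector satisfies $z=\tau J_{A_*}z$. For $\tau\in[0,1]$ this forces $z=0$, and then $W=0$. Hence $\mathcal T_\tau$ is invertible, and

$$
\mathcal B_\tau=\{(z,W):z=\tau(\mathsf Mz+\mathsf KW)\}=\mathcal T_\tau^{-1}(0\times\mathbb R^{d\times p})
$$

is an analytic path of $dp$-dimensional subspaces. The map $(z,W)\mapsto(\mathsf Cz+\mathsf DW,W)$ is injective on $\mathcal B_\tau$, because its kernel there lies in $\ker\mathcal T_\tau$. Let $\Lambda_\tau$ be the image.

A nonzero $(V,AV)\in\Lambda_\tau$ comes from some $z\ne0$ with $z=\tau J_Az$, which proves part 1. At $\tau=0$ we have $z=0$, which proves part 2.

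For part 3, differentiate $A\,\mathcal P(z(g),g)=g$ at $g=0$. Every solved $A$ satisfies

$$
A\big(\partial_g\mathcal P+\partial_z\mathcal P\,(I-J_A)^{-1}G_A\big)=I,
$$

where $G_A=\partial z^+/\partial g$ is polynomial in $A$. This rational identity holds on a set of positive measure, so it holds whenever $I-J_A$ is invertible. That includes $A=tA_*$ for all but finitely many $t$, giving

$$
\partial_z\mathcal P\,(I-J_{tA_*})^{-1}G_{tA_*}=t^{-1}A_*^{-1}-\partial_g\mathcal P .
$$

As $t\to0$, all $d$ singular values on the right diverge, while $G_{tA_*}$ stays bounded. So at least $d$ singular values of $I-J_{tA_*}$ tend to zero, and $\dim\ker(I-\mathsf M)\ge d$. Finally, $\ker(I-\mathsf M)\times0\subset\mathcal B_1$. ∎

### A.2 Avoidance probability

We identify a subspace of $\mathbb R^{2d}$ with its orthogonal projection. For $P,Q$ of rank $m$, define the *overlap* and the *separation* by

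$$
\omega=\operatorname{tr}(PQ)/m,\qquad\delta(P,Q)=\sqrt{m(1-\omega)/\omega}\in[0,\infty].
$$

Then

$$
\|PQ\|_F^2=\frac{m^2}{m+\delta^2},\qquad\|P-Q\|_F^2=\frac{2m\delta^2}{m+\delta^2},\qquad\delta=\sqrt{\frac m2}\,\frac{\|P-Q\|_F}{\|PQ\|_F}.\tag{1}
$$

In particular, $\|PQ\|\le m/\delta$ and $\delta\ge\|P-Q\|_F/\sqrt2$.

Write $P_Y$ for the projection onto $\operatorname{ran}P\cap\ker Y$. In the next two lemmas, $Y$ is a standard Gaussian $\lfloor m/2\rfloor\times2d$ matrix, so $P_Y$ almost surely has rank $m'=\lceil m/2\rceil$.

**Lemma 2 (Separation is conserved).** *If $m\ge C$ and $1\le\delta(P,Q)<\infty$, then with probability at least $3/4$,*

$$
\delta(P_Y,Q_Y)=\big(1+O(m^{-1/2})\big)\,\delta(P,Q).
$$

*Proof.* **One row.** Suppose the current projections $P,Q$ have rank $k\ge m/2$ and overlap $\omega$. A Gaussian row $x$ replaces them by $P-uu^\top$ and $Q-vv^\top$, where $u=Px/\|Px\|$ and $v=Qx/\|Qx\|$. With $\rho=\langle u,v\rangle$, the new overlap satisfies

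$$
\begin{aligned}
(k-1)(\omega'-\omega)&=\omega-\|Qu\|^2-\|Pv\|^2+\rho^2\\
&=-(1-\omega)+\|(I-Q)u\|^2+\|(I-P)v\|^2-(1-\rho^2).
\end{aligned}\tag{2}
$$

The vector $u$ is uniform on the unit sphere of $\operatorname{ran}P$. Thus $\|Qu\|^2$ has mean $\omega$ and $L^2$ norm $O(\omega)$, while $\|(I-Q)u\|^2$ has $L^2$ norm $O(1-\omega)$. The same holds for the terms involving $v$.

To handle $\rho$, set

$$
f_1=\langle Px,Qx\rangle^2,\qquad f_2=\|Px\|^2\|Qx\|^2-f_1,\qquad\chi=\frac{k^2}{\|Px\|^2\|Qx\|^2}.
$$

Then $\rho^2=f_1\chi/k^2$ and $1-\rho^2=f_2\chi/k^2$. Inverse chi-square moments and Hölder's inequality give $\|\chi-1\|_{L^4}=O(k^{-1/2})$. Each $f_i$ is a nonnegative quartic polynomial, so Gaussian hypercontractivity gives $\|f_i\|_{L^4}=O(\mathbb Ef_i)$. Therefore

$$
\mathbb E[f_i\chi]=(1+O(k^{-1/2}))\,\mathbb Ef_i,\qquad\|f_i\chi\|_{L^2}=O(\mathbb Ef_i).
$$

Let $\theta_l$ be the principal angles, so that $\sum_l\cos^2\theta_l=k\omega$. Wick's formula gives

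$$
\begin{aligned}
\mathbb Ef_1&=k^2\omega^2+\textstyle\sum_l(\cos^2\theta_l+\cos^4\theta_l)=k^2\omega^2+O(k\omega),\\
\mathbb Ef_2&=k^2(1-\omega^2)+\textstyle\sum_l\cos^2\theta_l\sin^2\theta_l=k^2(1-\omega^2)+O(k(1-\omega)).
\end{aligned}
$$

Use $f_1$ and the first line of (2) when $\omega\le1/2$. Otherwise use $f_2$ and the second line. With $h(\omega)=\omega(1-\omega)$, both cases yield

$$
\mathbb E[\omega'-\omega]=-\frac{h(\omega)}{k-1}+O\big(h(\omega)k^{-3/2}\big),\qquad\|\omega'-\omega\|_{L^2}=O\big(h(\omega)/k\big).\tag{3}
$$

**All rows.** Let $\omega_k$ be the overlap at rank $k$, for $m\ge k\ge m'$. Let $\delta$ be the initial separation and $h_0=h(\omega_m)$. Since $h$ is 1-Lipschitz, (3) gives $\|h(\omega_{k-1})\|_{L^2}\le(1+O(1/k))\|h(\omega_k)\|_{L^2}$. Hence $\|h(\omega_k)\|_{L^2}=O(h_0)$ throughout.

The sequence $\bar\omega_k=k/(k+\delta^2)$ starts at $\bar\omega_m=\omega_m$, has $h(\bar\omega_k)\asymp h_0$, and satisfies

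$$
\bar\omega_{k-1}-\bar\omega_k=-\frac{h(\bar\omega_k)}{k-1}+O(h_0/k^2).
$$

Subtract the two recursions. By (3), the drift errors sum to $O(h_0/\sqrt m)$ in $L^1$, and the martingale increments sum to $O(h_0/\sqrt m)$ in $L^2$. Thus

$$
\mathbb E|\omega_k-\bar\omega_k|\le\sum_{l=k+1}^m\frac{\mathbb E|\omega_l-\bar\omega_l|}{l-1}+O(h_0/\sqrt m).
$$

Grönwall's inequality gives $\mathbb E|\omega_{m'}-\bar\omega_{m'}|=O(h(\bar\omega_{m'})/\sqrt m)$. By Markov's inequality, with probability at least $3/4$ both $\omega_{m'}/\bar\omega_{m'}$ and $(1-\omega_{m'})/(1-\bar\omega_{m'})$ equal $1+O(m^{-1/2})$. Overlap $\bar\omega_{m'}$ at rank $m'$ corresponds to separation $\delta$, so the claim follows. ∎

Fix $\epsilon$. Say that a matrix $Y$ *spoils* $(P,Q)$ if $P_Y,Q_Y$ have rank $m'$ and $\delta(P_Y,Q_Y)<(1-\epsilon)\delta(P,Q)$.

**Lemma 3 (Few pairs are spoiled together).** *Let $m\ge C$ and $C/\sqrt m\le\epsilon\le1/2$. Let $(P_e,Q_e)$, $e=1,\dots,n$, be pairs of rank $m$ with separation at least one and $\sum_e(P_e+Q_e)\preceq\Theta I$. Then $Y$ spoils all $n$ pairs with probability at most $\exp(-cn\epsilon^2m/\Theta)$.*

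*Proof.* Orthogonal pairs are never spoiled, so assume all separations are finite. Define the seminorms $|H|_e^2=\|HP_e\|_F^2+\|HQ_e\|_F^2$. Let $r=c_0\epsilon\sqrt m$, for a small absolute constant $c_0$.

Fix one pair $(P,Q)=(P_e,Q_e)$. A Gaussian $\lfloor m/2\rfloor\times m$ matrix has smallest singular value at least $\sqrt m/4$, except with probability $e^{-cm}$. So with probability at least $1/2$, this bound holds for $Y$ restricted to both subspaces and the conclusion of Lemma 2 also holds. We claim that, on this event, no $Y'$ with $|Y'-Y|_e\le r$ spoils the pair.

Such a $Y'$ has full rank on both subspaces, and

$$
\|P_{Y'}-P_Y\|_F=\sqrt2\,\|(P-P_Y)P_{Y'}\|_F\le\frac{4\sqrt2}{\sqrt m}\|(Y-Y')P_{Y'}\|_F\le6c_0\epsilon .
$$

The same bound holds for $Q$. So $\|P_Y-Q_Y\|_F$ changes by at most $12c_0\epsilon$. Moreover,

$$
P_{Y'}Q_{Y'}-P_YQ_Y=(P_{Y'}-P_Y)\,PQ\,Q_{Y'}+P_Y\,PQ\,(Q_{Y'}-Q_Y),
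$$

so $\|P_YQ_Y\|_F$ changes by at most $12c_0\epsilon\|PQ\|$.

By Lemma 2, $\delta(P_Y,Q_Y)$ is within a factor two of $\delta(P,Q)\ge1$. Then (1) gives $\|P_Y-Q_Y\|_F\ge1/2$ and $\|P_YQ_Y\|_F\ge\|PQ\|_F/4$. Both norms therefore change by a relative amount $O(c_0\epsilon)$, and

$$
\delta(P_{Y'},Q_{Y'})\ge\big(1-O(c_0\epsilon)-O(m^{-1/2})\big)\,\delta(P,Q).
$$

This proves the claim for $c_0$ small and $C$ large.

Let $\phi_e(Y)$ be the minimum of $r$ and the $|\cdot|_e$-distance from $Y$ to the matrices that spoil pair $e$. The claim gives $\mathbb E\phi_e\ge r/2$. Since $\sum_e|H|_e\le\sqrt{n\Theta}\,\|H\|_F$, the function $\sum_e\phi_e$ is $\sqrt{n\Theta}$-Lipschitz. It vanishes when all pairs are spoiled. Gaussian concentration bounds the probability of this by $\exp(-nr^2/(8\Theta))$. ∎

We also use the following case of the Gaussian Brascamp–Lieb inequality (Chen et al., 2015, Theorem 1). Let $X$ be standard Gaussian, and let $\Pi_j$ be orthogonal projections with $\sum_j\Pi_j\preceq2I$. If each event $E_j$ is determined by $\Pi_jX$, then

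$$
\Pr\Big[\bigcap_jE_j\Big]\le\prod_j\Pr[E_j]^{1/2}.\tag{4}
$$

*Proof of Theorem 1.* We may assume $d$ is large. For a large absolute constant $b$, set

$$
R=\lceil\log_2d\rceil,\quad\epsilon=\frac1{2R},\quad m_*=bR^3,\quad L=8Rm_*,\quad K=\Big\lfloor\frac{\sqrt d}L\Big\rfloor,\quad n=\Big\lceil\frac K{4R}\Big\rceil .
$$

**Marking the path.** The Frobenius distance between the projections onto $\Lambda_\tau$ and $\Lambda_0$ moves continuously from $0$ to $\sqrt{2d}$. For $j=1,\dots,K$, choose $\tau_j$ where it equals $\sqrt2Lj$, and let $P_j$ project onto $\Lambda_{\tau_j}$. The triangle inequality and (1) give $\delta(P_i,P_j)\ge L|i-j|$.

**Revealing rows.** Start with rank $m=d$ and all indices active. While $m>m_*$, perform the following round.

1. Reveal the next $\lfloor m/2\rfloor$ rows $Y$ of $Z$.
2. Choose a maximal disjoint family of spoiled active pairs. Abort if it has at least $n$ pairs, and otherwise deactivate its indices.
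3. Replace each $P_j$ by $(P_j)_Y$ and $m$ by $\lceil m/2\rceil$.

There are at most $R$ rounds, so at most $2(n-1)R\le K/2$ indices are deactivated. By maximality, no pair that remains active has been spoiled. Active pairs therefore always satisfy

$$
\delta(P_i,P_j)\ge(1-\epsilon)^RL|i-j|\ge L|i-j|/2 .
$$

The norm of a sum of projections equals that of their block Gram matrix, whose blocks have norms $\|P_iP_j\|$. Summing over active indices and using (1),

$$
\Big\|\sum_jP_j\Big\|\le\max_i\sum_j\|P_iP_j\|\le1+\frac{4m}L\sum_{l=1}^K\frac1l\le1+\frac m{m_*}.\tag{5}
$$

In each round, conditionally on the past, Lemma 3 thus applies to disjoint active pairs with $\Theta=2m/m_*$. A given family of $n$ such pairs is spoiled with probability at most $\exp(-cbnR/8)\le d^{-2n}$, for $b$ large. There are at most $K^{2n}\le d^n$ families. The total probability of aborting is at most $Rd^{-n}\le Re^{-cK}$.

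**The last rows.** Condition on the revealed rows and suppose we did not abort. Now $m\le m_*$, so (5) gives $\sum_jP_j\preceq2I$ over at least $K/2$ active indices. Let $Y$ consist of the remaining $m$ rows.

Choose a continuous frame $U(\tau)$ for $\Lambda_\tau$. If $\ker Z$ avoids the path, all the numbers $\det(ZU(\tau_j))$ have the same sign. Block triangularization gives

$$
\det(ZU(\tau_j))=\alpha_j\det(YU_j'),
$$

where $U_j'$ is a frame for the current $P_j$, and $\alpha_j\ne0$ is determined by the revealed rows. A prescribed sign therefore has probability $1/2$ and depends only on $YP_j$. Apply (4) to the projections $Y\mapsto YP_j$, once for each common sign. The active signs agree with probability at most $2\cdot2^{-K/4}$.

The avoidance probability is thus at most $Re^{-cK}+2^{1-K/4}$, and $K\asymp\sqrt d/\log^4d$. ∎

*Proof of Theorem 2, part 1.* The spherical law has a density, so a trivial planner succeeds with probability zero. For a nontrivial planner, apply Theorem 1 to the path of Lemma 1. Outside an event of the stated probability, the graph of $A$ meets some $\Lambda_\tau$ nontrivially. Almost surely it meets neither endpoint, so $J_A$ has the eigenvalue $1/\tau>1$. ∎

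### A.3 Matching constructions

For $0<\epsilon<1$, let

$$
\mathcal K_\epsilon=\{\mu\in\mathbb C:\epsilon\le|\mu|\le1/\epsilon,\ |\arg\mu|\le\pi-\epsilon\}.
$$

These sets increase to $\mathbb C\setminus(-\infty,0]$ as $\epsilon\to0$.

**Lemma 4 (A multistep planner).** *There is a linear planner with $p=1$ whose fixed points satisfy $A\mathbf a=g$, and for which $J_A$ has at most as many eigenvalues of modulus at least one as $A$ has eigenvalues outside $\mathcal K_\epsilon$, counted with multiplicity.*

*Proof.* The complement of $\mathcal K_\epsilon$ in the Riemann sphere is simply connected. Let $\varphi$ map the unit disk conformally onto it, with a pole of positive residue at $0$. By uniqueness, $\varphi$ commutes with conjugation, so $\xi_0=\varphi^{-1}(0)$ is real and nonzero.

The function $\xi\varphi(\xi_0\xi)$ is holomorphic for $|\xi|<1/|\xi_0|$, has real Taylor coefficients, and vanishes at $1$. Let $q(\xi)=\sum_{l=0}^rq_l\xi^l$ be its degree-$r$ Taylor polynomial minus the value of that polynomial at $1$. As $r\to\infty$, $q(\xi)/\xi$ converges to $\varphi(\xi_0\xi)$ locally uniformly in the spherical metric. For large $r$, we therefore have $q_0\ne0$ and $q(1)=0$. By Hurwitz's theorem, $q(\xi)/\xi$ is also injective on a neighbourhood of the closed unit disk, where it omits $\mathcal K_\epsilon$.

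The planner stores its last $r$ plans and computes the next from

$$
\sum_{l=0}^rq_l\,\mathbf a^{k+1-l}=A\mathbf a^k-g.\tag{6}
$$

Since $q(1)=0$, its fixed points satisfy $A\mathbf a=g$. Its characteristic polynomial is a constant multiple of

$$
\prod_\mu\lambda^r\big(q(1/\lambda)-\mu/\lambda\big),
$$

where $\mu$ ranges over the eigenvalues of $A$. A root with $|\lambda|\ge1$ solves $q(\xi)/\xi=\mu$ at $\xi=1/\lambda$. Each $\mu$ gives at most one such root, which is simple, and gives none if $\mu\in\mathcal K_\epsilon$. ∎

*Proof of Theorem 2, part 2.* Let $p_d$ be the probability that $A$ has no real eigenvalue. For even $d$, Forrester (2025, Proposition 4) gives $\log p_d\sim-\zeta(3/2)\sqrt{\pi d/8}$. For small enough $\epsilon$, the spectrum lies in $\mathcal K_\epsilon$ with probability at least $p_d/2$, and then (6) solves $A$. ∎

*Proof of Theorem 4, part 1.* Run (6) with $iq$ in place of $q$ and with complex iterates. Evaluate the real and imaginary parts separately, and report the real part. This uses two evaluations and solves every $A$ with spectrum in $i\mathcal K_\epsilon$. Almost surely $\det(A\otimes I+I\otimes A)\ne0$, so $A$ has no eigenvalue on the imaginary axis. The success probability therefore tends to one as $\epsilon\to0$. ∎

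### A.4 Counting unstable modes

*Proof of Theorem 3.* **Upper bound.** The expected number of real eigenvalues of $A$ is $2\nu_d$ (Edelman et al., 1994). By the symmetry $A\mapsto-A$, the expected number in $(-\infty,0]$ is $\nu_d$. The planners of Lemma 4 solve a neighbourhood of $I$, so they are nontrivial. Letting $\epsilon\to0$ and using dominated convergence shows that the infimum is at most $\nu_d$.

**Lower bound.** Take the path of Lemma 1, with an analytic orthonormal frame $U(\tau)$ satisfying $U^\top\dot U=0$. It suffices to show that $\det(ZU(\tau))$ has at least $\nu_d$ zeros in $(0,1)$ on average.

Split $Z$ into its first $d-1$ rows $Z'$ and its last row $x$, and put $M=Z'U$. Rank-deficient $(d-1)\times d$ matrices have codimension two, so almost surely $M$ has full rank for all $\tau$. Let $y(\tau)$ be a smooth unit vector spanning $\ker M$, and let $\gamma=Uy$. The determinant vanishes exactly when $\langle x,\gamma\rangle=0$. By Crofton's formula on the sphere (Edelman and Kostlan, 1995), the expected number of zeros is $\pi^{-1}\int_0^1\mathbb E\|\dot\gamma\|\,d\tau$.

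Differentiating $My=0$ gives $\dot y=-M^+Z'\dot Uy$, and we have $\|\dot\gamma\|^2=\|\dot Uy\|^2+\|\dot y\|^2$. Because $U^\top\dot U=0$, the matrix $Z'\dot U$ is independent of $M$. Up to sign, $y$ is uniform on the sphere and independent of $MM^\top$. Hence, with an independent $\beta\sim\mathcal N(0,I_{d-1})$,

$$
\mathbb E\|\dot\gamma\|=\mathbb E\|\dot Uy\|\cdot\mathbb E\sqrt{1+\beta^\top(MM^\top)^{-1}\beta}.
$$

The Wishart quadratic form is distributed as $\chi^2_{d-1}/\chi^2_2$, with independent numerator and denominator. The last expectation is therefore the moment of order $-1/2$ of $\mathrm{Beta}(1,\frac{d-1}2)$, which equals $2\nu_d$. Writing $\|\cdot\|_*$ for the nuclear norm, we also have

$$
\mathbb E\|\dot Uy\|\ge\mathbb E\,y^\top(\dot U^\top\dot U)^{1/2}y=\|\dot U\|_*/d .
$$

It remains to bound the nuclear length of the path (compare Qiu et al., 2005). The orthogonal matrices

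$$
\Xi(\tau)=\big(2U(\tau)U(\tau)^\top-I\big)\big(2U(0)U(0)^\top-I\big)
$$

run from $I$ to $-I$, and $\|\dot\Xi\|_*\le4\|\dot U\|_*$. By Rellich's theorem they locally have analytic orthonormal eigenvectors $\psi_l\in\mathbb C^{2d}$. The total speed of their eigenvalues is $\sum_l|\psi_l^*\dot\Xi\psi_l|\le\|\dot\Xi\|_*$. Each of the $2d$ eigenvalues travels at least $\pi$, so $\int_0^1\|\dot U\|_*\,d\tau\ge\pi d/2$.

The expected number of zeros is therefore at least $\frac1\pi\cdot\frac{2\nu_d}d\cdot\frac{\pi d}2=\nu_d$. ∎

### A.5 A worst-case obstruction for several evaluations

*Proof of Theorem 4, part 2.* Suppose that, for every orthogonal $A$, the matrix $J_A$ has no real eigenvalue at least one. Precede the path of Lemma 1 by the segment $\{(t\mathsf DW,W)\}$, $t\in[0,1]$. The extended path starts at $\{V=0\}$. None of its subspaces contains a nonzero pair $(V,AV)$ with $A$ orthogonal. This follows from triangularity on the added segment and from Lemma 1 elsewhere.

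Two $d\times p$ matrices have the same Gram matrix exactly when they differ by a left orthogonal factor. So the quadratic map

$$
\mathcal G(V,W)=W^\top W-V^\top V
$$

has no nontrivial zero on any subspace $\Lambda$ of the path. It takes values in the symmetric $p\times p$ matrices, a space of dimension $\ell=p(p+1)/2$, and $2\ell<d$.

Call a symmetric matrix $S$ a *certificate* for $\Lambda$ if the form $\langle S,\mathcal G\rangle$ is positive definite on a subspace of $\Lambda$ of codimension at most $\ell$.

**Certificates exist.** This is a standard kind of index bound for quadratic maps (compare Agrachev, 1990), and we give a direct proof. Let $x$ minimize $\|\mathcal G(x)\|_F$ on the unit sphere of $\Lambda$, and put $S=\mathcal G(x)\ne0$. Write $\mathcal G(\cdot,\cdot)$ for the polarization. First-order optimality gives

$$
\langle S,\mathcal G(x,y)\rangle=\|S\|_F^2\langle x,y\rangle\qquad(y\in\Lambda).
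$$

The subspace $\{y\in\Lambda:\mathcal G(x,y)=0\}$ thus has codimension at most $\ell$ and is orthogonal to $x$. For a unit vector $y$ in it,

$$
\mathcal G(x\cos\theta+y\sin\theta)=S+\sin^2\theta\,\big(\mathcal G(y)-S\big).
$$

Minimality at $\theta=0$ forces $\langle S,\mathcal G(y)\rangle\ge\|S\|_F^2>0$.

**Their signature is constant.** Let $S$ be a convex combination of two certificates for $\Lambda$. Then $\langle S,\mathcal G\rangle$ is positive definite on a subspace of dimension at least $dp-2\ell>d(p-1)$. On the space of all pairs $(V,W)$, this form has exactly $d\cdot\operatorname{rank}S$ positive eigenvalues. Hence $S$ is nonsingular, and so all certificates for $\Lambda$ have the same signature.

A certificate remains one for nearby subspaces, so this signature is constant along the path. At the start, $I$ is a certificate. Every certificate is therefore positive definite.

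**Contradiction.** Let $S\succ0$ be a certificate for $\Lambda_1$. By Lemma 1, $\Lambda_1$ contains a subspace of dimension $d>\ell$ on which $W=0$. There, $\langle S,\mathcal G\rangle=-\operatorname{tr}(VSV^\top)\le0$. This subspace meets every subspace of codimension at most $\ell$ nontrivially, which contradicts the definition of a certificate.

For the last assertion, the matrices with singular values in $[1/2,1]$ have positive measure and include all orthogonal matrices. ∎
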